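# A Short Proof of the Probably Approximately Correct Causal Guarantee for Self-Controlled Case Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Controlled Case Series (SCCS) method detects the effect of an exposure by comparing periods within each patient's record. The main theorem of *Probably Approximately Correct Causal Analysis* states that SCCS distinguishes relative incidence at least $\delta$ from no effect, with error probability at most $\epsilon$, using $\mathcal O(\log(1/\epsilon)/(\lambda_{\min}^2\log^2\delta))$ cases. We give a half-page proof from one algebraic identity and one application of Markov's inequality. It treats both kinds of error together, has explicit constants, and allows recurrent events, arbitrary baseline risks, and arbitrarily large true effects. When a fixed fraction of each record is unexposed, it improves $\lambda_{\min}^{-2}$ to $\lambda_{\min}^{-1}$. The printed theorem needs three boundary qualifications, and we show that none can be omitted.

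## 1 Introduction

Studies of drug and vaccine safety often have few cases and little information about why patients differ in risk. SCCS (Farrington, 1995) deals with the second difficulty by conditioning on each patient's number of events, which removes that patient's baseline risk from the likelihood. The first difficulty calls for an error bound that holds at a given sample size.

The paper *Probably Approximately Correct Causal Analysis*, cited below as [PACC], states such a bound as its Theorem 1. Its learner reports an effect when the SCCS estimate $\hat\beta$ of the log relative incidence is at least $\frac12\log\delta$. If the exposed fraction of time is at least $\lambda_{\min}$, the stated sample size is

$$
\mathcal O\!\left(\frac{1}{\lambda_{\min}^2\log^2\delta}\log\frac1\epsilon\right).\tag{1}
$$

When exposure fractions vary across patients, $\hat\beta$ has no general closed form, and it can be infinite. Our proof avoids analyzing its distribution. Whenever the learner errs, the likelihood at the threshold is at least the likelihood at the truth. These are two fixed parameter values, and the conditional mean of the square root of their likelihood ratio can be computed exactly. This reduction is classical (see Pinelis, 2017, Section 6.1). For SCCS, a single identity both justifies it and supplies the uniform rate.

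Three qualifications are needed to make (1) true:

1. Patients must have some unexposed time.
2. The margin must satisfy $\delta>1$, or the inequalities must be reversed for $\delta<1$.
3. The hidden constant can be uniform over $1<\delta\le\Delta$ for any fixed $\Delta$, but not as $\delta\to\infty$.

The third concerns only the detection margin. The true effect remains unbounded.

**Contributions.**

- In Section 4, we prove an explicit error bound for the learner of [PACC], valid for every $\delta>1$. It implies (1) with the qualifications above.
- In Sections 5.1 and 5.2, we apply the same argument to records with at most one event per day, and to estimation of the effect.
- In Section 5.3, we show that the qualifications are necessary for every learner.

## 2 PACC Analysis Setting

### 2.1 Instance Space and Causal Model

An instance is the record of a *case*, meaning a patient with at least one event. For case $i$, let $Z_i(t)\in\{0,1\}$ indicate exposure at time $t$. Let $p_i\in[0,1]$ be the exposed fraction of the observation period, $n_i\ge1$ the number of events, and $X_i$ the number of events during exposure.

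**Definition 1** (SCCS Model). *The $N$ cases are independent. Given the observation period, the exposure history, and a latent baseline $\phi_i$, the events of case $i$ form a Poisson process with intensity $\exp(\phi_i+\beta Z_i(t))$, conditioned on $n_i\ge1$.*

This is the model of Theorem 1 in [PACC], which has no time-varying covariates. Baselines may depend arbitrarily on exposure histories, and cases need not be identically distributed.

### 2.2 Causal Concept

**Definition 2** (Causal Family and PACC Discovery). *For $\delta>1$, the family $\mathcal F_\delta$ consists of pairs $\langle\mathcal M_1,\mathcal M_2\rangle$ of SCCS models with $e^\beta\ge\delta$ in $\mathcal M_1$ and $\beta=0$ in $\mathcal M_2$. A learner PACC-discovers $\delta$-dependence from $N$ cases if, for every pair and either generating model, it names that model with probability at least $1-\epsilon$.*

## 3 Related Work

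### 3.1 Sample Sizes for SCCS

The conditional likelihood is due to Farrington (1995), and Whitaker et al. (2006) give a tutorial. Musonda et al. (2006) derive sample-size formulas from large-sample approximations.

The closest result besides [PACC] is Theorem 2 of Wei, Jha and Page (arXiv:2507.18903), a later treatment of the framework. They assume one event per case and $|\beta|\le B$. They show that estimating $\beta$ to a small accuracy $t$ takes on the order of $\log(1/\epsilon)/(\mathbb E[p(1-p)]\,t^2)$ cases, with constants depending on $B$. The role of $\mathbb E[p(1-p)]$, and hence the rate $\lambda_{\min}^{-1}$ in that setting, is therefore already known. Their analysis uses bounds on the curvature of the likelihood over $[-B,B]$. Ours needs neither curvature bounds nor a bounded parameter space, and it recovers their upper bound as Corollary 1.

The appendices of these two papers were not available to us, so our comparisons refer to their main texts. We use no result from either paper.

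### 3.2 Likelihood-Ratio Bounds

Bounding a testing error by the mean square root of a likelihood ratio is the Bhattacharyya bound (Bhattacharyya, 1943; Chernoff, 1952; Kailath, 1967). Pinelis (2017, Section 6.1) combines it with concavity to bound the deviation probability of a maximum likelihood estimator by $2\lambda^N$, for a model-dependent $\lambda<1$. Steps 1 and 2 below are that argument, written out in full for SCCS. Our addition is the explicit evaluation, which makes the bound uniform over $\mathcal F_\delta$.

## 4 A Short Proof for Self-Controlled Case Series

### 4.1 SCCS Preliminaries

**SCCS Likelihood.** Write $r=e^\beta$ for the true relative incidence, and set

$$M_i(x)=1-p_i+p_ix\qquad(x>0).$$

Before selection of cases, the exposed and unexposed counts are independent Poisson variables whose means are in the ratio $p_ir:(1-p_i)$. Conditioning on their sum gives

$$X_i\mid p_i,n_i\ \sim\ \mathrm{Binomial}\big(n_i,\ p_ir/M_i(r)\big).\tag{2}$$

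Up to a factor that does not involve $x$, the conditional likelihood of relative incidence $x$ is

$$L(x)=\prod_{i=1}^N L_i(x),\qquad L_i(x)=\frac{x^{X_i}}{M_i(x)^{n_i}}.$$

Let $\hat\beta\in[-\infty,\infty]$ be any maximizer of $b\mapsto L(e^b)$, where the values at $\pm\infty$ are limits.

**Assumptions.** Assumptions 1–3 of [PACC] support the model in Definition 1 and its causal interpretation. Its Assumption 4, on daily recording, is treated exactly in Section 5.1. Its Assumption 5 is the first condition below, which we need only in expectation. The second condition is the one we must add.

**Assumption 1** (Exposed Time). *$\mathbb E[p_i]\ge\lambda_{\min}>0$ for every case.*

**Assumption 2** (Control Time). *$p_i\le1-\eta$ for every case, where $\eta>0$.*

These assumptions are used only through the inequality

$$v:=\frac1N\sum_{i=1}^N\mathbb E[p_i(1-p_i)]\ \ge\ \eta\,\lambda_{\min}.\tag{3}$$

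### 4.2 The PACC Guarantee

**Theorem 1.** *Let $\delta>1$ and $\kappa=\delta^{-1/4}-\delta^{-1/2}$. Under either model of any pair in $\mathcal F_\delta$, Algorithm 1 satisfies*

$$\mathbb P(\mathrm{error})\le\exp(-Nv\kappa^2/2).\tag{4}$$

*Consequently, under Assumptions 1 and 2 and for $0<\epsilon<1$, it PACC-discovers $\delta$-dependence whenever*

$$N\ \ge\ \frac{32\,\delta}{\eta\,\lambda_{\min}\log^2\delta}\,\log\frac1\epsilon.\tag{5}$$

For fixed $\eta$ and $1<\delta\le\Delta$, this is (1) with $\lambda_{\min}$ in place of $\lambda_{\min}^2$. It still gives (1) if the control fraction $\eta$ is as small as $\lambda_{\min}$.

---

**Algorithm 1** SCCS Threshold Learner (Algorithm 2 of [PACC])

1. **Input:** a margin $\delta>1$ and $N$ cases.
2. **Test:** compute $\hat\beta$.
3. **Output:** $\mathcal M_1$ if $\hat\beta\ge\frac12\log\delta$, and $\mathcal M_2$ otherwise.

---

### 4.3 Proof of Theorem 1

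Expanding both sides verifies the following instance of Lagrange's identity:

$$M_i(x)M_i(y)-M_i(\sqrt{xy})^2=p_i(1-p_i)(\sqrt x-\sqrt y)^2.\tag{6}$$

Put $s=\sqrt\delta$. The true relative incidence satisfies $r=1$ or $r\ge s^2$.

**Step 1: An error implies $L(s)\ge L(r)$.** By (6), the continuous function $\log M_i(e^b)$ is midpoint convex in $b$, hence convex. Thus $\log L(e^b)$ is concave, and it does not decrease as $b$ moves from $\beta$ toward $\hat\beta$, even if $\hat\beta$ is infinite. Under either kind of error, $\log s$ lies between $\beta$ and $\hat\beta$. Hence $L(s)\ge L(r)$.

**Step 2: Apply Markov's inequality.** By (2),

$$\mathbb E\big[(s/r)^{X_i/2}\mid p_i,n_i\big]=\big(M_i(\sqrt{rs})/M_i(r)\big)^{n_i}.$$

Markov's inequality and independence now give

$$
\mathbb P(\mathrm{error})\le\prod_{i=1}^N\mathbb E\sqrt{\frac{L_i(s)}{L_i(r)}}=\prod_{i=1}^N\mathbb E[\rho_i^{n_i}],
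\qquad
\rho_i:=\frac{M_i(\sqrt{rs})}{\sqrt{M_i(r)M_i(s)}}.\tag{7}
$$

**Step 3: Bound $\rho_i$.** By (6), and because $M_i(x)\le x$ for $x\ge1$,

$$
1-\rho_i^2=\frac{p_i(1-p_i)(\sqrt r-\sqrt s)^2}{M_i(r)M_i(s)}
\ge p_i(1-p_i)\big(s^{-1/2}-r^{-1/2}\big)^2
\ge\kappa^2p_i(1-p_i).\tag{8}
$$

For the last inequality, $|s^{-1/2}-r^{-1/2}|$ equals $\delta^{1/4}\kappa$ when $r=1$ and is at least $\kappa$ when $r\ge\delta$. Since $0<\rho_i\le1$ and $n_i\ge1$,

$$\rho_i^{n_i}\le\rho_i\le\tfrac12(1+\rho_i^2)\le1-\tfrac12\kappa^2p_i(1-p_i).\tag{9}$$

Substituting into (7) and using $1-u\le e^{-u}$ proves (4). Finally, $\kappa=(\delta^{1/4}-1)/\sqrt\delta\ge(\log\delta)/(4\sqrt\delta)$, so (3) and (5) make the right side of (4) at most $\epsilon$. $\blacksquare$

## 5 Analyzing Other Settings

### 5.1 At Most One Event per Day

Assumption 4 of [PACC] allows one recorded event per day, and that paper views the resulting binomial counts as approximately Poisson. The approximation is unnecessary.

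In the *daily model*, we replace the Poisson process of Definition 1 by independent daily event indicators. Their probabilities are $\mu_i>0$ on unexposed days and $r\mu_i$ on exposed days, and we again condition on $n_i\ge1$. Here $r$ is exactly the probability ratio by which [PACC] defines $\delta$-dependence.

**Theorem 2.** *In the daily model with $r=1$ or $r\ge\delta>1$, Algorithm 1 errs with probability at most $\exp(-Nv\kappa^2/4)$. Under Assumptions 1 and 2, twice the sample size in (5) therefore suffices.*

Only the expectation in Step 2 must be recomputed, and events need not be rare. The proof is in Appendix A.1.

### 5.2 Estimating the Effect

Taking $s=re^{\pm t}$ turns the testing bound into an estimation bound.

**Corollary 1.** *In the model of Definition 1, for every real $\beta$ and every $t>0$,*

$$\mathbb P(|\hat\beta-\beta|\ge t)\le2\exp\!\Big(-\tfrac18Nv\,t^2e^{-|\beta|-t/2}\Big).$$

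For $|\beta|\le B$ and $t\le1$, this gives the upper bound of Wei, Jha and Page, with explicit constants and recurrent events allowed. The proof is in Appendix A.2.

### 5.3 Why the Qualifications Are Needed

**Proposition 1.** *Let $\delta>1$, and give all $N\ge1$ cases the same exposure schedule, with exposed fraction $p\in(0,1]$.*

*(a) If any learner has error at most $\epsilon$ on all such pairs in $\mathcal F_\delta$, then $p^N\le2\epsilon$.*

*(b) If $p=1/2$ and that learner is Algorithm 1, then*

$$N\ge(1+\sqrt\delta)\left(\frac{\log(1/\epsilon)}{\log(1+\delta)}-1\right).$$

The proof is in Appendix A.3.

**Control time.** The assumptions printed in [PACC] allow $p=\lambda_{\min}=1$. By part (a), no sample size then achieves $\epsilon<1/2$. Some condition on unexposed time is therefore required.

**Margins $\delta\le1$.** The condition $e^\beta\ge\delta$ then includes $\beta=0$, so the two models of a pair may coincide. For $\delta<1$, the meaningful alternative is a protective effect, $e^\beta\le\delta$. Exchanging exposed and unexposed time negates $\beta$ and $\hat\beta$ and preserves $v$. Hence the rule that reports an effect when $\hat\beta\le\frac12\log\delta$ satisfies Theorem 1 with $1/\delta$ in place of $\delta$.

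**Large margins.** For $p=1/2$, part (a) requires $N\ge\log_2(1/(2\epsilon))$ for every $\delta$. No learner can therefore achieve (1) with a constant that is uniform as $\delta\to\infty$. Part (b) shows that, for small $\epsilon$, the growth $\kappa^{-2}\sim\sqrt\delta$ is a real feature of Algorithm 1, up to a logarithmic factor.

This growth can be removed by running the algorithm with margin $\min\{\delta,16\}$. Indeed, $\mathcal F_\delta\subseteq\mathcal F_{16}$ for $\delta\ge16$, so Theorem 1 gives the sample size

$$\mathcal O\!\left(\frac{\log(1/\epsilon)}{\eta\,\lambda_{\min}\min\{1,\log^2\delta\}}\right)$$

for all $\delta>1$, with an absolute constant.

## 6 Conclusions and Future Work

The PACC guarantee for SCCS follows from comparing the likelihood at two points. Identity (6) gives both the concavity that permits this comparison and the gap that determines the sample size. The proof needs no expansion of the estimator, no concentration bound for event counts or exposure times, and no union bound.

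We have not treated the separate propensity score and instrumental variable theorems of [PACC]. For SCCS, the next question is how to include unknown age effects. Their fitted values depend on the data, so Step 1 would no longer produce two fixed parameter values.

## References

[PACC] *Probably Approximately Correct Causal Analysis.* Manuscript.

Bhattacharyya, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society* 35, 99–109.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493–507.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* 51, 228–235.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology* 15, 52–60.

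Musonda, P., Farrington, C. P., and Whitaker, H. J. (2006). Sample sizes for self-controlled case series studies. *Statistics in Medicine* 25, 2618–2631.

Pinelis, I. (2017). Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. *Electronic Journal of Statistics* 11. arXiv:1601.02177.

Wei, M., Jha, S., and Page, D. PAC-Causal learnability: From identification to finite-sample guarantees. arXiv:2507.18903.

Whitaker, H. J., Farrington, C. P., Spiessens, B., and Musonda, P. (2006). Tutorial in biostatistics: The self-controlled case series method. *Statistics in Medicine* 25, 1768–1797.

## A Proofs for Section 5

### A.1 Proof of Theorem 2

Step 1 and inequality (8) are deterministic, and the inequality in (7) uses only independence of cases. It remains to bound the mean of $W=\sqrt{L_i(s)/L_i(r)}$.

Fix one patient's baseline and exposure history over $T$ days, and drop the index $i$. Let $\mathbb E'$ and $\mathbb P'$ refer to the law before conditioning on $n\ge1$. Day $t$ has event probability $\pi_t=\mu r^{Z(t)}$, and $W$ is the product, over days with an event, of

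$$w_t=(s/r)^{Z(t)/2}\sqrt{M(r)/M(s)}.$$

Set $m=\sum_t\pi_t=\mu TM(r)$ and $h=1-\rho\in[0,1]$. Then

$$\sum_t\pi_tw_t=\mu T\,M(\sqrt{rs})\sqrt{M(r)/M(s)}=m\rho.$$

By independence of the days,

$$\mathbb E'W=\prod_t\big(1+\pi_t(w_t-1)\big)\le e^{-mh}.$$

We have $W=1$ when $n=0$, and $\mathbb P'(n\ge1)\le\min\{1,m\}$. Using $1-e^{-u}\ge\frac12\min\{1,u\}$ for $u\ge0$, we obtain

$$
\mathbb E'[1-W\mid n\ge1]=\frac{1-\mathbb E'W}{\mathbb P'(n\ge1)}\ge\frac{\min\{1,mh\}}{2\min\{1,m\}}\ge\frac h2.
$$

By (8), $h\ge\frac12(1-\rho^2)\ge\frac12\kappa^2p(1-p)$. Averaging over the case's baseline and exposure history gives $\mathbb EW\le1-\frac14\kappa^2\,\mathbb E[p(1-p)]$. Multiplying over cases proves the theorem. $\blacksquare$

### A.2 Proof of Corollary 1

Take $s=re^{t}$ for the event $\hat\beta\ge\beta+t$, and $s=re^{-t}$ for the event $\hat\beta\le\beta-t$. On each event, $\log s$ lies between $\beta$ and $\hat\beta$, so Steps 1 and 2 apply. We have

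$$(\sqrt r-\sqrt s)^2=4\sqrt{rs}\,\sinh^2(t/4)\ge\tfrac14\sqrt{rs}\,t^2.$$

Also, $M_i(x)\le\max\{1,x\}=\sqrt x\,e^{|\log x|/2}$, so $M_i(r)M_i(s)\le\sqrt{rs}\,e^{|\beta|+t/2}$. Identity (6) gives

$$1-\rho_i^2\ge\tfrac14t^2e^{-|\beta|-t/2}\,p_i(1-p_i).$$

Use this coefficient in place of $\kappa^2$ in (9), and add the two tail bounds. The argument uses only independence, (2), and $n_i\ge1$, so it also covers the model with exactly one event per case. $\blacksquare$

### A.3 Proof of Proposition 1

Consider the pair with relative incidences $\delta$ and $1$ and a common baseline rate $\mu$. As $\mu\to0$, the probability that every case has exactly one event tends to $1$ under both models.

**(a)** Let $E$ be the event that every case has exactly one event and that it occurs during exposure. Given $E$, the event times are independent and uniform on the exposed period under both models. The learner, even if it knows the pair, therefore outputs $\mathcal M_1$ with the same conditional probability $a$ under both. Adding its two error probabilities gives

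$$2\epsilon\ge(1-a)\,\mathbb P_{\mathcal M_1}(E)+a\,\mathbb P_{\mathcal M_2}(E)\ge\min\{\mathbb P_{\mathcal M_1}(E),\mathbb P_{\mathcal M_2}(E)\}.$$

As $\mu\to0$, these two probabilities tend to $(p\delta/(1-p+p\delta))^N\ge p^N$ and $p^N$, respectively. Hence $2\epsilon\ge p^N$.

**(b)** Under $\mathcal M_1$, in the limit $\mu\to0$, the number $U$ of unexposed events is $\mathrm{Binomial}(N,1/(1+\delta))$. Maximizing $L$ gives $e^{\hat\beta}=(N-U)/U$. Algorithm 1 thus errs exactly when $U\ge k$, where

$$k=\lfloor N/(1+\sqrt\delta)\rfloor+1\le N.$$

This happens whenever the first $k$ cases have unexposed events, so $\epsilon\ge(1+\delta)^{-k}$. Taking logarithms and using $k\le N/(1+\sqrt\delta)+1$ proves the claim.

Both arguments apply unchanged to the daily model, with event days in place of event times. $\blacksquare$
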